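# Consistency and Lower Bounds for Convex Relaxations of Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized likelihood identifies the Markov equivalence class of a directed acyclic graph (DAG) under faithfulness, provided that a nonconvex problem is solved globally. We ask whether a convex relaxation of polynomial size can replace this problem. The answer depends on whether the parameters are optimized out first. If they are kept, we give an explicit relaxation of size $p^{O(d)}$, for $p$ Gaussian variables and in-degree $d$, that is exact in the population and recovers the equivalence class from polynomially many samples. If they are optimized out, as in methods based on local scores, no linear or semidefinite relaxation of polynomial size is consistent. Already for $d=2$, and for data drawn from a Markov chain, linear relaxations need size $\exp(p^{\Omega(1)})$ and semidefinite relaxations need size $p^{\Omega(\log p/\log\log p)}$. These bounds are unconditional. They follow from a sum-of-squares degree bound for the statement that every nonempty induced subgraph of a DAG has a source.

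## 1 Introduction

Score-based methods learn a DAG by solving
$$\min_H\ \ell_{\widehat\Sigma}(H)+\lambda|H|\quad\text{subject to}\quad H\text{ is a DAG of in-degree at most }d, \tag{1}$$
where $\ell_{\widehat\Sigma}(H)$ is the minimized negative log-likelihood and $|H|$ is the number of edges. The statistical behaviour of (1) is well understood. Under faithfulness, its global minimizers form the true Markov equivalence class in large samples (Chickering, 2002).

Finding those minimizers is the difficulty. A long line of work relaxes the set of DAGs to a convex set (Guo and Schuurmans, 2006; Jaakkola et al., 2010; Cussens, 2011; Küçükyavuz et al., 2023). A relaxation can be optimized globally, and its value certifies the quality of a candidate graph. These relaxations are used with rounding or branching. To our knowledge, it has remained open whether any relaxation of polynomial size is consistent by itself.

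NP-hardness does not answer this question. For faithful distributions and fixed $d$, conditional independence tests recover the equivalence class in polynomial time. We settle the question for the general linear Gaussian model, where only the equivalence class is identifiable.

**Contributions.**

1. (Section 4) We construct a relaxation of size $p^{O(d)}$ over graphs and parameters jointly. It is consistent for every faithful model, and rounding it returns exactly the global minimizers of (1) (Theorem 1). No condition on the noise variances or the signs of the weights is needed.
2. (Section 5.1) We show that no linear or semidefinite relaxation of polynomial size over graphs alone is consistent when $d\ge2$. This holds even for Markov chains (Theorem 2), and even for trees whose parameters do not depend on $p$ (Theorem 3).
3. (Sections 5.2 and 5.3) We deduce that the cluster inequalities used by exact solvers have no compact extended formulation (Corollary 1). The main technical step is a sum-of-squares degree bound (Theorem 4).

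## 2 Related work

Jaakkola et al. (2010) and Cussens (2011) assign a variable to each node and candidate parent set, and impose exponentially many cluster inequalities. Cussens et al. (2017) show that separating these inequalities is NP-hard. Hemmecke et al. (2012) give a linear formulation over equivalence classes. All of these methods optimize out the parameters first. Küçükyavuz et al. (2023) keep the parameters and prove consistency for a mixed-integer program, which still requires branching. The large-sample NP-hardness theorem of Chickering et al. (2004) uses distributions with hidden variables.

Continuous formulations (Zheng et al., 2018) also keep the parameters, but are nonconvex. Deng et al. (2024) show that their global minimizers identify the equivalence class when the penalty is small relative to a likelihood gap, independently of the sample size. We choose $\lambda$ in the same way. Landscape and convergence results are available for equal noise variances, with two nodes (Deng et al., 2023) or with nonnegative weights (Rey et al., 2026). Our relaxation combines the convex Cholesky parametrization (Aragam and Zhou, 2015), disjunctive programming (Balas, 1998), and the separating sets of the PC algorithm (Spirtes et al., 2000).

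Our lower bounds use the model of relaxations of Chan et al. (2016) and the lifting theorems of Lee et al. (2015) and Kothari et al. (2017). Matrices of the form "number of witnesses minus one" were studied by Hrubeš (2012) and Göös et al. (2018). The closest result to Theorem 4 is due to Göös et al. (2022), who use merging paths to show that low-degree Sherali–Adams proofs of the sink-of-DAG principle need large coefficients. Planting indistinguishable witnesses goes back to Raz and Wigderson (1992) and Göös and Pitassi (2018). We develop a vector-valued argument of this kind that applies to sums of squares.

## 3 Preliminaries

Let $\mathcal D_{p,d}$ be the set of DAGs on $[p]$, $p\ge2$, with in-degree at most $d$. For $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, write
$$\Sigma_{j|S}=\operatorname{Var}(X_j\mid X_S),\qquad I_\Sigma(i;j|S)=\tfrac12\log\big(\Sigma_{j|S}/\Sigma_{j|S\cup\{i\}}\big)\ge0.$$
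The true covariance is $\Sigma^0$, and $\widehat\Sigma$ is the second-moment matrix of $n$ independent samples.

**Faithfulness.** $\Sigma^0$ is faithful to $G^0$ if its conditional independences are exactly the d-separations of $G^0$. The Markov equivalence class $\mathcal M(G^0)$ is determined by the skeleton and the unshielded colliders. For an unshielded triple $i-k-j$, the node $k$ lies in no set that d-separates $i$ and $j$ if it is a collider, and in every such set otherwise (Spirtes et al., 2000).

**The score.** Let $\mathcal Q(H)$ be the set of matrices with positive diagonal whose off-diagonal entry $Q_{ij}$ vanishes unless $i\to j$ is in $H$. The precision matrices Markov to $H$ are the matrices $QQ^\top$ with $Q\in\mathcal Q(H)$. With $c_\Sigma=\frac12\log\det\Sigma+\frac p2$, the penalized negative log-likelihood is
$$\tfrac12\operatorname{Tr}(\Sigma QQ^\top)-\sum_j\log Q_{jj}-c_\Sigma+\lambda|H|. \tag{2}$$
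The first three terms equal $\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,(QQ^\top)^{-1})\big)$. Minimizing over each column of $Q$ gives the *profiled* score
$$s_{\Sigma,\lambda}(H)=\ell_\Sigma(H)+\lambda|H|,\qquad \ell_\Sigma(H)=\tfrac12\sum_j\log\Sigma_{j|\mathrm{pa}(j)}-\tfrac12\log\det\Sigma\ \ge0. \tag{3}$$
Markov equivalent DAGs have equal scores. BIC corresponds to $\Sigma=\widehat\Sigma$ and $\lambda_n=\log n/(2n)$.

**Definition 1 (Relaxations).** A *profiled relaxation* consists of:

- a convex set $K$ and points $Z_H\in K$ for $H\in\mathcal D_{p,d}$, none of which depend on $(\Sigma,\lambda)$;
- for each $\Sigma\succ0$ and $\lambda\ge0$, an affine function $J_{\Sigma,\lambda}$ with $J_{\Sigma,\lambda}(Z_H)=s_{\Sigma,\lambda}(H)$ for all $H$.

A *joint relaxation* instead has a point for each pair $(H,Q)$ with $Q\in\mathcal Q(H)$, at which $J_{\Sigma,\lambda}$ equals (2). In both cases,
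$$\operatorname{gap}(\Sigma,\lambda)=\min_Hs_{\Sigma,\lambda}(H)-\inf_KJ_{\Sigma,\lambda}.$$
The relaxation is *consistent* at $\Sigma^0$ if $\operatorname{gap}(\widehat\Sigma,\lambda_n)/\lambda_n\to0$ in probability.

Thus consistency asks that the gap be negligible compared with the price of one edge. A relaxation is *semidefinite of size $r$* if $K$ is an affine section of the cone of $r\times r$ positive semidefinite matrices. It is *linear of size $r$* if, in addition, all matrices in $K$ are diagonal. The objective may depend on the data in any way.

## 4 Joint relaxations: A consistent convex program

### 4.1 Construction

For a DAG $H$, let $\mathcal K(H)$ be the convex cone of triples $(w,\Theta,u)$ with $w\ge0$ such that, for some $Q$ supported on the diagonal and the edges of $H$,
$$\begin{pmatrix}\Theta&Q\\Q^\top&wI\end{pmatrix}\succeq0,\qquad u\ge-\sum_jw\log(Q_{jj}/w). \tag{4}$$
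For $w>0$ this requires $Q_{jj}>0$. For $w=0$ it means $\Theta\succeq0$ and $u\ge0$.

The *labels* of a pair $i<j$ are a symbol $*$ and the sets $S\subseteq[p]\setminus\{i,j\}$ with $|S|\le d$. Let $H_{ij|*}$ be any complete DAG. Let $H_{ij|S}$ be the complete DAG in an order $(S,i,j,\text{rest})$, with the edge $i\to j$ removed. Consider the program
$$\begin{aligned}\min\quad&\tfrac12\operatorname{Tr}(\Sigma\Theta)+u-c_\Sigma+\lambda\sum_{i<j}w_{ij|*}\\ \text{subject to}\quad&(1,\Theta,u)=\sum_{\text{labels }S}(w_{ij|S},\Theta_{ij|S},u_{ij|S})\quad\text{for all }i<j,\\&(w_{ij|S},\Theta_{ij|S},u_{ij|S})\in\mathcal K(H_{ij|S}).\end{aligned} \tag{5}$$
It has $O(p^{d+2})$ blocks of the form (4).

To *round* a feasible point, join $i$ and $j$ when $w_{ij|*}>1/2$. Declare an unshielded triple $i-k-j$ a collider when $\sum_{S\ni k}w_{ij|S}<1/2$.

**Lemma 1.** Program (5) is a joint relaxation, and the point representing $(H,Q)$ rounds to $\mathcal M(H)$.

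### 4.2 Recovering the equivalence class

Let $\gamma$ be the minimum of $1$ and all values $I_{\Sigma^0}(i;j|S)$ for which $|S|\le d$ and $S$ does not d-separate $i,j$ in $G^0$. Faithfulness gives $\gamma>0$.

**Theorem 1.** Let $\Sigma^0$ be faithful to $G^0\in\mathcal D_{p,d}$. Then (5) is consistent at $\Sigma^0$. Moreover, for $0<\lambda\le\gamma/p^2$:

(a) $\operatorname{gap}(\Sigma^0,\lambda)=0$.

(b) Let $\delta\in(0,1/2)$ and $n\ge C(p+\log(1/\delta))(p/\lambda+\gamma^{-2})$, where $C$ is an absolute constant. With probability at least $1-\delta$, the following hold for $\Sigma=\widehat\Sigma$. The gap is at most $\lambda/20$. Every feasible point within $\lambda/20$ of the infimum rounds to $\mathcal M(G^0)$. The set of minimizers of (1) is $\mathcal M(G^0)$.

The theorem concerns the global solution and certification of (1). It does not improve the sample complexity of testing-based methods.

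## 5 Profiled relaxations: Unconditional lower bounds

### 5.1 Inconsistency on trees

Profiling leaves the minimizers of the score unchanged, but it removes the possibility of a small relaxation.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for all large $p$ and all $d\ge2$. Consider a profiled relaxation that is linear of size at most $\exp(p^c)$, or semidefinite of size at most $p^{c\log p/\log\log p}$. For every $\Delta>0$ there is a covariance $\Sigma^0$, faithful to a directed path together with isolated nodes, such that
$$\operatorname{gap}(\Sigma,\lambda)>\Delta\quad\text{for all }(\Sigma,\lambda)\text{ in a neighbourhood of }(\Sigma^0,0).$$

In particular, the BIC gap exceeds $\Delta$ with probability tending to one, and no DAG minimizes the relaxation. This covers every compact formulation in terms of local scores, and every fixed level of the Sherali–Adams or Lasserre hierarchy built on one. The same distributions are learned by the spanning tree method of Chow and Liu (1968).

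The condition $d\ge2$ is sharp. For $d=1$, problem (1) is an optimum branching problem, which has an exact linear formulation of polynomial size (Wong, 1984).

The chains in Theorem 2 have correlations close to one. To exclude any given polynomial size, parameters independent of $p$ suffice.

**Theorem 3.** For every integer $a\ge1$ there is $\tau\in(0,1)$ such that the following holds for all large $p$ and all $d\ge2$. Every profiled semidefinite relaxation of size at most $p^a$ has gap greater than $1$ on a neighbourhood of some $(\Sigma^0,0)$. Here $\Sigma^0$ is faithful to an outward star together with isolated nodes, with unit edge weights and noise variances in $\{1,\tau^2\}$.

**Remark 1.** The logarithms in (4) are not responsible for the contrast with Theorem 1. They can be replaced by linear inequalities; see Appendix C.

### 5.2 Cluster inequalities

Let $\operatorname{src}(H,C)$ be the number of nodes in $C$ with no parent in $C$. Represent $H$ by the indicators $x_{j,S}=\mathbf 1\{\mathrm{pa}(j)=S\}$. The cluster inequality for a nonempty set $C$ is
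$$\sum_{j\in C}\ \sum_{S:\,S\cap C=\emptyset}x_{j,S}\ge1.$$
Its slack at $H$ is $\operatorname{src}(H,C)-1$.

**Corollary 1.** Suppose that a convex set contains the indicator vectors of all $H\in\mathcal D_{p,2}$ and satisfies all cluster inequalities. For large $p$, it is not an affine image of a linear or semidefinite feasible set of the size in Theorem 2.

### 5.3 A degree bound for counting sources

Let $\Gamma$ be a DAG with a sink $t$ and $N$ other nodes. For $y\in\{0,1\}^N$, set $y_t=1$ and
$$f(y)=\sum_{v}y_v\prod_{v'\in\mathrm{pa}(v)}(1-y_{v'})-1. \tag{6}$$
This is the cluster slack of the set $\{v:y_v=1\}$. Hence $0\le f\le N$, and $f$ has degree at most three when $\Gamma$ has in-degree at most two.

**Theorem 4.** For every integer $k\ge1$ there is such a DAG $\Gamma_k$, with in-degree at most two and $N=O(k^{24})$, for which no vector-valued polynomial $\Phi$ of degree at most $k$ satisfies
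$$\big|\|\Phi(y)\|^2-f(y)\big|\le1/100\quad\text{for all }y\in\{0,1\}^N.$$

The proof compares inputs made of a few random paths. Low degree forces $\Phi$ to be nearly additive over the paths that contribute extra sources. Rerouting shows that two such paths contribute nearly the same vector. Two extra sources would then give $\|\Phi\|^2\approx4$, whereas $f=2$.

## 6 Conclusion

For bounded in-degree, the Gaussian penalized likelihood has a consistent convex relaxation of polynomial size. Its profiled version has no such linear or semidefinite relaxation, even on trees. The lower bounds concern feasible sets fixed before the data are seen, so they do not cover adaptive cuts, pruning or branching. Two questions remain: whether the semidefinite bound can be raised to $\exp(p^{\Omega(1)})$, and whether a joint relaxation can succeed when $n\ll p$.

## A Preliminary Technical Results

For a nonnegative matrix $W$, let $\operatorname{rk}_{\rm psd}(W)$ be the least $r$ such that $W_{ij}=\langle A_i,B_j\rangle$ with $r\times r$ positive semidefinite factors. Requiring diagonal factors gives $\operatorname{rk}_+(W)$.

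The first lemma is a form of the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013).

**Lemma 2.** Let $K$ be linear or semidefinite of size $r$, with points $Z_H\in K$. Let $\mathcal C$ be the cone of functions $H\mapsto\langle A,Z_H\rangle+a$ with $A\succeq0$ and $a\ge0$.

(i) If $J$ is affine and nonnegative on $K$, then $H\mapsto J(Z_H)$ is in $\mathcal C$.

(ii) $\mathcal C$ is closed.

(iii) A matrix whose rows lie in $\mathcal C$ has $\operatorname{rk}_{\rm psd}\le r+1$. In the linear case it has $\operatorname{rk}_+\le r+1$.

The next lemma uses Markov's inequality for polynomials, as in Nisan and Szegedy (1994).

**Lemma 3.** Let $\Psi(z)=\sum_{|T|\le k}\Psi_T\prod_{i\in T}z_i$ be vector-valued, with $\|\Psi\|\le B$ on $\{0,1\}^m$. Then
$$\sum_{|T|=1}\|\Psi_T\|^2\le16k^4B^2,\qquad\sum_{|T|=2}\|\Psi_T\|^2\le64k^8B^2.$$

We use two published lifting theorems. Expectations in them are uniform over the cube.

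**Theorem 5** (Lee et al., 2015, Theorem 3.8)**.** Let $g:\{0,1\}^N\to[0,1]$ and $\varepsilon\in(0,1]$. Suppose that $D:\{0,1\}^N\to\mathbb R$ satisfies $\mathbb ED=1$, $\mathbb E[Dq^2]\ge0$ whenever $\deg q\le k$, and $\mathbb E[Dg]<-\varepsilon$. For $\nu\ge2N$, the matrix $g(x_S)$, indexed by $x\in\{0,1\}^\nu$ and $S\in\binom{[\nu]}N$, satisfies
$$\operatorname{rk}_{\rm psd}\ge\Big(\frac{c_1\varepsilon\nu}{kN^2\|D\|_\infty\log\nu}\Big)^{k/2}\Big(\frac{\varepsilon}{\|D\|_\infty}\Big)^{3/2}\sqrt{\mathbb Eg},$$
where $c_1>0$ is an absolute constant.

Let $\deg_+(g)$ be the least $k$ such that $g$ is a sum of nonnegative functions of at most $k$ variables each.

**Theorem 6** (Kothari et al., 2017, Theorem 1.10)**.** There are absolute constants $c_2,C_2>0$ with the following property. For $b\ge C_2\log\nu$ there is a map $\psi:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ such that, for every $g:\{0,1\}^\nu\to\mathbb R_{\ge0}$ with $\mathbb Eg=1$, the matrix $g(\psi(x_1,x_1'),\dots,\psi(x_\nu,x_\nu'))$, indexed by $x$ and $x'$, satisfies
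$$\operatorname{rk}_+\ge2^{c_2b\,(\deg_+(g+1/\nu)-8\deg g)}.$$

A *placement* is an injection $\phi$ of the nodes of $\Gamma_k$ into $[p]$ with $\phi(t)=1$. Let $H_\phi$ be the image of $\Gamma_k$, together with an edge $1\to j$ for every $j$ outside the image. Then $H_\phi\in\mathcal D_{p,2}$. For $C\ni1$, put $y(C,\phi)_v=\mathbf 1\{\phi(v)\in C\}$. Nodes outside the image have the parent $1\in C$, so
$$\operatorname{src}(H_\phi,C)-1=f(y(C,\phi)). \tag{7}$$

**Lemma 4.** There is an absolute integer $C_0$ such that the following holds for $k\ge C_0$. Let $g$ have degree at most three, with $g\ge1/1000$ and $|g-f|\le1/500$ on $\{0,1\}^N$. Let $W_{C,\phi}=g(y(C,\phi))$.

(i) If $p\ge k^{C_0k}$, then $\operatorname{rk}_{\rm psd}(W)\ge p^{k/4}$.

(ii) If $p\ge k^{C_0}$, then $\operatorname{rk}_+(W)\ge2^k$.

## B Detailed Proofs

### B.1 Proof of Theorem 1

For $(w,\Theta,u)\in\mathcal K(H)$ we have
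$$\tfrac12\operatorname{Tr}(\Sigma\Theta)+u\ge w\,(\ell_\Sigma(H)+c_\Sigma). \tag{8}$$
This is immediate for $w=0$. For $w>0$, it follows from (2) and (3), since $Q/w\in\mathcal Q(H)$ and $\Theta/w\succeq(Q/w)(Q/w)^\top$.

By the chain rule, $\ell_\Sigma(H_{ij|*})=0$ and $\ell_\Sigma(H_{ij|S})=I_\Sigma(i;j|S)$. Summing (8) over the labels of any one pair gives
$$\tfrac12\operatorname{Tr}(\Sigma\Theta)+u-c_\Sigma\ge\sum_{S\ne*}w_{ij|S}\,I_\Sigma(i;j|S). \tag{9}$$

Call a label $S\ne*$ *wrong* for $i,j$ if it does not d-separate them in $G^0$. Suppose that
$$I_\Sigma(i;j|S)\ge\gamma/2\quad\text{for every wrong label.} \tag{10}$$
At a feasible point, let $b$ be the maximum over pairs of the total weight on wrong labels. Let $e$ be the sum of $w_{ij|*}$ over pairs that are nonadjacent in $G^0$. For an adjacent pair, every label other than $*$ is wrong, so $w_{ij|*}\ge1-b$. Since $\lambda(|G^0|+1)\le\lambda p^2/2\le\gamma/2$, inequality (9) shows that the objective is at least
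$$\tfrac\gamma2b+\lambda|G^0|(1-b)+\lambda e\ \ge\ \lambda|G^0|+\lambda(b+e). \tag{11}$$
Therefore $\operatorname{gap}(\Sigma,\lambda)\le\ell_\Sigma(G^0)$. At $\Sigma=\Sigma^0$ this proves (a).

For (b), let $\varepsilon=\min\{\gamma/4,\sqrt{\lambda/(10p)}\}$. For $n\ge C'(p+\log(1/\delta))/\varepsilon^2$, Gaussian covariance concentration (Vershynin, 2018, Section 4.6) gives
$$(1-\varepsilon)\Sigma^0\preceq\widehat\Sigma\preceq(1+\varepsilon)\Sigma^0$$
with probability at least $1-\delta$. On this event, every conditional variance changes by a factor in $[1-\varepsilon,1+\varepsilon]$. Each value $I(i;j|S)$ then changes by at most $2\varepsilon$, so (10) holds. If $\mu_1,\dots,\mu_p$ are the eigenvalues of $(\Sigma^0)^{-1}\widehat\Sigma$, evaluating the likelihood at the true parameters gives
$$\ell_{\widehat\Sigma}(G^0)\le\tfrac12\sum_i(\mu_i-1-\log\mu_i)\le p\varepsilon^2/2\le\lambda/20. \tag{12}$$
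This bounds the gap.

A feasible point within $\lambda/20$ of the infimum has objective at most $\lambda|G^0|+\lambda/10$. By (11), $b+e\le1/10$. Adjacent pairs thus put weight at least $9/10$ on $*$, and nonadjacent pairs put weight at least $9/10$ on d-separating sets. Rounding returns the skeleton and the unshielded colliders of $G^0$.

If $H$ minimizes (1), the point representing $H$ and its optimal $Q$ satisfies the same bound on the objective. Lemma 1 then gives $\mathcal M(H)=\mathcal M(G^0)$. All members of this class have the same score, which proves (b).

Finally, take $\lambda=\lambda_n$, which is eventually at most $\gamma/p^2$. Condition (10) holds with probability tending to one. The first inequality in (12) gives $\ell_{\widehat\Sigma}(G^0)=O_P(1/n)=o_P(\lambda_n)$. This proves consistency. ∎

### B.2 Proof of Theorem 2 and Corollary 1

We first record a consequence of Lemma 2. If $\operatorname{gap}(\Sigma,\lambda)\le\Delta$, then $J_{\Sigma,\lambda}+\Delta\ge0$ on $K$, because scores are nonnegative. Hence $s_{\Sigma,\lambda}+\Delta\in\mathcal C$. Since $\mathcal C$ is closed,
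$$\text{if every neighbourhood of }(\Sigma^0,0)\text{ contains a point of gap at most }\Delta,\text{ then }\ell_{\Sigma^0}+\Delta\in\mathcal C. \tag{13}$$

Let $C=\{1=j_1<\dots<j_s\}$ and $\tau\in(0,1)$. With independent standard normal variables $\xi_j$, define
$$X_1=\xi_1,\qquad X_{j_i}=X_{j_{i-1}}+\tau\xi_{j_i}\ \ (i\ge2),\qquad X_j=\xi_j\ \ (j\notin C).$$
Call the covariance $\Sigma^{C,\tau}$.

This distribution is faithful to its DAG. Its precision matrix has negative off-diagonal entries exactly on the edges. Conditioning on a set deletes the corresponding rows and columns. Each remaining connected block is an irreducible positive definite matrix with nonpositive off-diagonal entries, so its inverse is entrywise positive. The DAG has no colliders, so these blocks describe d-connection exactly.

Put $L=\log(1/\tau)$ and fix any DAG $H$. The conditional variance of $X_j$ given its parents in $H$ falls into one of three cases.

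- If $j\notin C$, it equals $1$.
- If $j\in C$ has no parent in $C$, it lies in $[1,p]$.
- If $j\in C$ has a parent $i\in C$, it lies in $[\tau^2/2,\,p\tau^2]$. The upper bound comes from $\operatorname{Var}(X_j-X_i)$. The lower bound holds because the diagonal of the precision matrix is at most $2/\tau^2$.

Also $\det\Sigma^{C,\tau}=\tau^{2(|C|-1)}$. Hence, as $\tau\to0$,
$$\ell_{\Sigma^{C,\tau}}(H)/L\ \longrightarrow\ \operatorname{src}(H,C)-1.$$

Suppose that Theorem 2 fails for some $\Delta$. Apply (13) to every $\Sigma^{C,\tau}$, divide by $L$, and let $\tau\to0$. This gives
$$\operatorname{src}(\cdot,C)-1\in\mathcal C\quad\text{for all }C\ni1. \tag{14}$$
By (7) and Lemma 2(iii), the matrix $W$ for $g=f+1/1000$ has rank at most $r+1$ in the corresponding sense.

In the linear case, apply Lemma 4(ii) with $k=\lfloor p^{1/C_0}\rfloor$. In the semidefinite case, apply Lemma 4(i) with $k=\lfloor\log p/(C_0\log\log p)\rfloor$. Both contradict the size bound when $c$ is small and $p$ is large.

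For Corollary 1, pull the cluster inequalities back to the feasible set. Lemma 2(i) gives (14) directly, and the same contradiction follows. ∎

### B.3 Proof of Theorem 3

Take $k=\max\{C_0,4a+4\}$, $L=1000(N+1)$ and $\tau=e^{-L}$. These do not depend on $p$. For $C\ni1$, let $\Sigma^C$ be the covariance of
$$X_1=\xi_1,\qquad X_j=X_1+\tau\xi_j\ \ (j\in C\setminus\{1\}),\qquad X_j=\xi_j\ \ (j\notin C).$$
Faithfulness follows as in Section B.2. With $\omega_j^2$ denoting the noise variances,
$$\ell_{\Sigma^C}(H_\phi)=\tfrac12\sum_j\log\big(\Sigma^C_{j|\mathrm{pa}(j)}/\omega_j^2\big).$$
Nodes outside $C$ or outside the image of $\phi$ contribute zero.

Node $1$ is not a parent of any node in the image. If a remaining node has $i\in\{0,1,2\}$ parents in $C$, its conditional variance is $\tau^2/(\tau^2+i)$ when it is node $1$, and $\tau^2+\tau^2/(\tau^2+i)$ otherwise. Therefore $\ell_{\Sigma^C}(H_\phi)=F(y(C,\phi))$, where $F\ge0$ is a sum of functions of at most three variables.

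These conditional variances lie in $[1,2]$ for $i=0$ and in $[\tau^2/3,2\tau^2]$ for $i\ge1$. Counting powers of $\tau$ gives $|F-Lf|\le N+1$. Thus $g=F/L+1/1000$ satisfies the hypotheses of Lemma 4.

If the theorem fails, then (13) gives $\ell_{\Sigma^C}+1\in\mathcal C$ for every $C\ni1$. Since $L/1000\ge1$, also $\ell_{\Sigma^C}/L+1/1000\in\mathcal C$. Lemmas 2 and 4 yield $p^a+1\ge\operatorname{rk}_{\rm psd}(W)\ge p^{a+1}$ for large $p$, a contradiction. ∎

### B.4 Proof of Theorem 4

**The graph.** Let $m=10^6k^8$ and $M=m+2$. There is one *station* $t$ in layer $0$, and there are $M$ stations $(h,1),\dots,(h,M)$ in each layer $h=1,\dots,m+2$. Layer $m+2$ is *final*.

A final station is a single node without parents. A nonfinal station $q$ in layer $h$ consists of nodes $q[1],\dots,q[M]$, and we identify $q$ with $q[1]$. The parents of $q[v]$ are the station $(h+1,v)$ and, if $v<M$, the node $q[v+1]$. This defines a DAG $\Gamma_k$ with in-degree at most two, sink $t$, and at most $M^3$ nodes.

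**Configurations.** A *configuration* is a set of active stations containing $t$, together with a pointer from each active nonfinal station to an active station in the next layer. It defines $y$ as follows. Active final stations get value $1$. If $q$ points to $(h+1,v)$, then $q[1],\dots,q[v]$ get value $1$. All other nodes get value $0$. The only sources are the active final stations, so
$$f=\#\{\text{active final stations}\}-1.$$

We will use families of configurations indexed by $z\in\{0,1\}^m$, in which the state of each station depends on at most one bit of $z$. Each $y_v$ is then an affine function of $z$, so substitution does not increase degree.

A *path* chooses one station in each of the layers $1,\dots,m+2$. For disjoint paths, $[A;B,\dots]$ is the configuration in which $t$ points to the first station of $A$, and each listed path is active and points along itself. A bar, as in $[A;C,\overline B]$, means that $B$ is *diverted*: its final station is inactive, and its station in layer $m+1$ points to the final station of $A$.

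Let $A,B,C$ be uniformly random disjoint paths, and let $h$ be independent and uniform on $[m]$. Cut the paths after layer $h$ and write
$$A=a\alpha,\qquad B=b\beta,\qquad C=c\zeta.$$
Permuting the heads $a,b,c$ preserves the joint law. So does permuting the tails $\alpha,\beta,\zeta$.

Suppose that $\Phi$ as in the theorem exists. For random vectors, write $U\approx_\epsilon V$ if $(\mathbb E\|U-V\|^2)^{1/2}\le\epsilon$. Put $\eta=16k^4/\sqrt m=0.016$.

**Step 1: Exchanging two tails changes $\Phi$ by at most $\eta$.** Fix a configuration of at most three paths, and select two of them. Let $z_i=1$ exchange their pointers out of layer $i$, for $i\in[m]$. The active stations do not change, so $\|\Phi\|^2\le3$ on this cube. Setting only $z_h=1$ exchanges the two tails. By Lemma 3, the mean squared change in $\Phi$ is at most $48k^4/m\le\eta^2$.

**Step 2: A diverted path can be added.** Given $A$ and $C$, split the remaining stations uniformly into $m$ disjoint paths. Let $z_i=1$ add the $i$th of them, diverted. Then $f=1$ and $\|\Phi\|^2\le2$ on this cube. Each added path has the conditional law of $B$, so Lemma 3 gives
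$$\Phi[A;C,\overline B]\approx_\eta\Phi[A;C]. \tag{15}$$

**Step 3: Undiverted paths contribute additively.** Given $A$, choose $m$ further disjoint paths uniformly, and let $z_i=1$ add the $i$th. Now $f=\sum_iz_i$ and $\|\Phi\|^2\le m+1$. By Lemma 3, the mean squared norm of a second-order coefficient is at most $64k^8(m+1)/\binom m2\le\eta^2$. Each such coefficient has the law of
$$\Phi[A;B,C]-\Phi[A;B]-\Phi[A;C]+\Phi[A].$$
Since $f[A]=0$, we have $\|\Phi[A]\|\le0.1$. Hence
$$\Phi[A;B,C]\approx_{\eta+0.1}\Phi[A;B]+\Phi[A;C]. \tag{16}$$

**Step 4: Replacing a head or a tail.** The preceding estimates remain valid after permuting heads or tails. By (15) and Step 1,
$$\Phi[a\alpha;c\zeta]\approx_\eta\Phi[a\alpha;c\zeta,\overline{b\beta}]\approx_\eta\Phi[a\alpha;b\zeta,\overline{c\beta}]\approx_\eta\Phi[a\alpha;b\zeta]. \tag{17}$$
By (16) and Step 1,
$$\begin{aligned}\Phi[a\alpha;c\zeta]&\approx_{\eta+0.1}\Phi[a\alpha;b\beta,c\zeta]-\Phi[a\alpha;b\beta]\\&\approx_{2\eta}\Phi[a\beta;b\alpha,c\zeta]-\Phi[a\beta;b\alpha]\\&\approx_{\eta+0.1}\Phi[a\beta;c\zeta].\end{aligned} \tag{18}$$

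**Step 5: The contradiction.** Apply Step 1, then (18), then Step 1, then (17):
$$\Phi[a\alpha;c\zeta]\approx_\eta\Phi[a\zeta;c\alpha]\approx_{4\eta+0.2}\Phi[a\beta;c\alpha]\approx_\eta\Phi[a\alpha;c\beta]\approx_{3\eta}\Phi[a\alpha;b\beta].$$
Thus $\Phi[A;C]\approx_{9\eta+0.2}\Phi[A;B]$. Together with (16), this gives
$$2\Phi[A;C]\approx_{10\eta+0.3}\Phi[A;B,C].$$
But $f[A;C]=1$ and $f[A;B,C]=2$, so the triangle inequality yields
$$1.98<2\sqrt{0.99}\le\sqrt{2.01}+10\eta+0.3<1.88.$$
This is a contradiction. ∎

### B.5 Proof of Lemma 1

Given $(H,Q)$, set $\Theta=QQ^\top$ and $u=-\frac12\log\det\Theta=-\sum_j\log Q_{jj}$. For a pair adjacent in $H$, choose the label $*$. For a nonadjacent pair, choose the parent set $S$ of whichever node is later in a topological order. This set has size at most $d$ and d-separates the pair.

Under $\mathcal N(0,\Theta^{-1})$, regress each variable on its predecessors in the order of the chosen graph $H_{ij|S}$. This gives a triangular factorization $\Theta=Q'Q'^\top$ with positive diagonal. If $S\ne*$, conditional independence gives $Q'_{ij}=0$. Thus $Q'\in\mathcal Q(H_{ij|S})$ and $-\sum_v\log Q'_{vv}=u$.

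Assign $(1,\Theta,u)$ to the chosen label and zero to the others. This point is feasible, and its objective is (2). The chosen sets d-separate in $H$, so the point rounds to $\mathcal M(H)$. ∎

### B.6 Proof of Lemma 2

For (i), restrict to the smallest face of the semidefinite cone containing $K$. This face is a semidefinite cone of order at most $r$, and $K$ meets its relative interior. Strong duality with dual attainment gives $J(Z)=\langle A,Z\rangle+a$ on $K$, with $A\succeq0$ and $a=\inf_KJ\ge0$.

For (ii), compress $A$ to the range of $\sum_HZ_H$. This does not change any $\langle A,Z_H\rangle$. A convergent sequence in $\mathcal C$ then has bounded $A$ and $a$, so a subsequence of these converges.

For (iii), use the factors $A\oplus a$ and $Z_H\oplus1$. In the linear case, replace $A$ by its diagonal. ∎

### B.7 Proof of Lemma 3

By multilinearity, $\|\Psi\|\le B$ on $[0,1]^m$. For $z\in\{0,1\}^m$ and a unit vector $v$, the polynomial $\theta\mapsto\langle v,\Psi(\theta z)\rangle$ has degree at most $k$ and is bounded by $B$ on $[0,1]$. Applying Markov's inequality $j$ times bounds its $j$th derivative by $(2k^2)^jB$.

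Hence the homogeneous part of $\Psi$ of degree $j$ has norm at most $(2k^2)^jB/j!$ on the cube. Its Fourier coefficient at a set $T$ of size $j$ is $\pm2^{-j}\Psi_T$. Parseval's identity gives
$$\sum_{|T|=j}\|\Psi_T\|^2\le4^j(2k^2)^{2j}B^2/(j!)^2.$$
Take $j=1$ and $j=2$. ∎

### B.8 Proof of Lemma 4

By Theorem 4,
$$g+\theta\text{ is not a sum of squares of polynomials of degree at most }k,\text{ for any }0\le\theta\le1/200. \tag{19}$$

(i) These sums of squares form a closed cone. So there is a linear functional $\Lambda$ on functions of degree at most $2k$ with $\Lambda(q^2)\ge0$ for $\deg q\le k$, and $\Lambda(g+1/200)<0$.

A Fourier character $\chi_T$ with $|T|\le2k$ is a product $\chi\chi'$ of characters of degree at most $k$. Since $1\pm\chi_T=\frac12(\chi\pm\chi')^2$, we get $|\Lambda(\chi_T)|\le\Lambda(1)$. We may therefore normalize $\Lambda(1)=1$. The function $D=\sum_{|T|\le2k}\Lambda(\chi_T)\chi_T$ represents $\Lambda$ and satisfies $\|D\|_\infty\le(N+1)^{2k}$.

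Apply Theorem 5 to $g/(N+1)$, with $\varepsilon=1/(200(N+1))$ and $\nu=p-1$. Up to scaling, its matrix is a submatrix of $W$. Since $N=O(k^{24})$ and $g\ge1/1000$,
$$\operatorname{rk}_{\rm psd}(W)\ge(p/\log p)^{k/2}\,k^{-O(k^2)}.$$
This is at least $p^{k/4}$ when $p\ge k^{C_0k}$ and $C_0$ is large.

(ii) Add unused variables so that $g$ has $\nu=200(N+1)$ variables. Let $\mu=\mathbb Eg$, so that $0<\mu/\nu\le1/200$. A nonnegative function of $k$ variables is the square of a polynomial of degree at most $k$. Thus (19) gives $\deg_+(g/\mu+1/\nu)>k$. With $b=\lceil C_2\log\nu\rceil$, Theorem 6 bounds the nonnegative rank of its matrix below by $2^{c_2b(k-24)}$. This is at least $2^k$ for large $k$.

It remains to find that matrix in $W$. Since $1+N2^b=k^{O(1)}\le p$, we can name distinct nodes of $[p]\setminus\{1\}$ by pairs $(v,z)\in[N]\times\{0,1\}^b$. To a row $x$, associate the set $C=\{1\}\cup\{(v,z):\psi(x_v,z)=1\}$. To a column $x'$, associate the placement $\phi(v)=(v,x'_v)$. Then $y(C,\phi)_v=\psi(x_v,x'_v)$. Up to scaling and repeated rows and columns, the matrix of Theorem 6 is therefore a submatrix of $W$. ∎

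## C Additional Details

We justify Remark 1. Suppose that all conditional variances of $\Sigma$ lie in $[1/\kappa,\kappa]$, and fix $\epsilon\in(0,1)$. Replace the logarithmic constraint in (4) by $u=\sum_ju_j$ and the tangent inequalities
$$u_j\ge w(1+\log\sigma)-\sigma Q_{jj}.$$
Here $\sigma^2$ ranges over a geometric grid of ratio $1+\epsilon$ that covers $[1/\kappa,\kappa]$. This enlarges the feasible set, so the result is a joint semidefinite relaxation of size $p^{O(d)}(1+\epsilon^{-1}\log\kappa)$.

For a conditional variance $V$, choose a grid point $\sigma^2=V(1+\theta)$ with $0\le\theta\le\epsilon$. Then
$$\min_q\big\{\tfrac12Vq^2+1+\log\sigma-\sigma q\big\}=\tfrac12+\tfrac12\log V+\tfrac12\big(\log(1+\theta)-\theta\big)\ge\tfrac12+\tfrac12\log V-\tfrac{\epsilon^2}4.$$
Hence (9) and (11) lose at most $p\epsilon^2/4$.

For the stars of Theorem 3, we may take $\kappa=O(p/\tau^2)$ and $\epsilon=1/p$. With $d=2$, this gives a joint semidefinite relaxation whose gap is at most $1/p$ near each $(\Sigma^C,0)$. Its size is polynomial in $p$, with an exponent that does not depend on $\tau$. Theorem 3 shows that no profiled semidefinite relaxation has both properties.
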